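# Diffusion Limits for Stereographic Multiple-Try Metropolis beyond Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion limit for stereographic MCMC was previously known only for a modified single-try sampler and product targets. We prove that unmodified stereographic multiple-try Metropolis (SMTM), started in stationarity, follows the full $d$-dimensional Langevin diffusion of its target at an explicit speed. For a fixed number $N$ of tries, we assume only that the target lives at distance of order $\sqrt d$ from the origin, where its log-density has gradient $O(\sqrt d)$ and bounded Hessian. No independence, moments or convexity are required, and multivariate Cauchy targets are covered. The case $N=1$ proves a conjecture of Yang, Łatuszyński and Roberts.

Under further bounds on derivatives up to order five, we obtain the limit of locally-balanced SMTM as $N\to\infty$, on both sides of a sharp threshold for $\log N$. With infinitely many tries and a non-degenerate target, a non-trivial acceptance rate occurs at step size $h\asymp d^{-2/3}$, whereas the acceptance rate vanishes at the scale $d^{-1/3}$ conjectured by Wang and Yang. When the statistics that determine the speed converge to constants, SMTM is faster than its Euclidean counterpart in each of three scaling regimes.

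## 1 Introduction

Multiple-try Metropolis (MTM) evaluates a target $\pi$ on $\mathbb R^d$ at $N$ candidates and selects one according to a weight function (Liu, Liang and Wong, 2000). Stereographic random-walk Metropolis (SRWM) transports $\pi$ to a sphere and runs a random walk there, which makes it uniformly ergodic for many heavy-tailed targets (Yang, Łatuszyński and Roberts, 2024). Wang and Yang (2025) combined the two ideas into SMTM. This paper determines how fast SMTM moves in high dimension.

The classical tool for such questions is a diffusion limit. For product targets, limits are available for random-walk Metropolis (Roberts, Gelman and Gilks, 1997), for Langevin proposals (Roberts and Rosenthal, 1998) and for MTM with fixed $N$ (Bédard, Douc and Moulines, 2012). For the Euclidean random walk they extend to Gibbs fields (Breyer and Roberts, 2000), perturbations of Gaussian measures (Mattingly, Pillai and Stuart, 2012), targets with controlled dependence (Yang, Roberts and Rosenthal, 2020) and certain rotation-invariant heavy-tailed laws (Kamatani, 2020). Sherlock (2013) gave general criteria for the weaker question of the expected squared jumping distance (ESJD).

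For large $N$, Gagnon, Maire and Zanella (2023) introduced locally-balanced weights. For a standard Gaussian target they proved a diffusion limit of the $N=\infty$ scheme and gave sufficient growth conditions on $N$. Caprio, Power and Wang (2025) and Glatt-Holtz et al. (2026) studied the infinite-proposal limit further. Pozza and Zanella (2024) showed that the gain from $N$ tries is at most polylogarithmic for smooth strongly log-concave targets.

Much less is known on the sphere. Milinanni, Farghly and Yang (2026) bound the mixing time of SRWM under generalized concavity assumptions, but the exact scaling theory has two open problems.

* Yang et al. (2024) obtained a diffusion limit only after modifying SRWM, and conjectured that it holds for the original algorithm. Wang and Yang (2025) accordingly worked with the ESJD, for product targets with six moments.
* Wang and Yang (2025, Section 4.1) asked for the scaling of locally-balanced SMTM when $N\to\infty$, and conjectured the step size $h\asymp d^{-1/3}$.

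We solve both problems without assuming a product form. Write $\pi\propto e^{-U}$ and let the radius parameter be $R=\sqrt{\lambda d}$. The results are simplest to display when, under $\pi$,
$$|x|^2/d\to1,\qquad |\nabla U|^2/d\to I,\qquad |\nabla^2U\nabla U-\nabla\Delta U|^2/d\to J,$$
with $I>\kappa:=4\lambda/(1+\lambda)^2$. Under the smoothness assumptions of Section 2.2, optimizing the constant in the step size gives the following table. The last two rows use locally-balanced weights.

| Number of tries | Order of $h$ | Langevin time per iteration | Gain over Euclidean MTM |
|---|---|---|---|
| $N$ fixed | $d^{-1}$ | $c_N/\{d(I-\kappa)\}$ | $(1-\kappa/I)^{-1}$ |
| $1\ll\log N\ll d^{2/3}$ | $\sqrt{\log N}/d$ | $8\log N/\{d(I-\kappa)\}$ | $(1-\kappa/I)^{-1}$ |
| $\log N\gg d^{2/3}$ | $d^{-2/3}$ | $c_\infty\{d(J-\kappa I^2)\}^{-1/3}$ | $(1-\kappa I^2/J)^{-1/3}$ |

The diffusion limits themselves do not require these statistics to concentrate. For multivariate Student's $t$ targets with fixed degrees of freedom they remain random, and so does the speed.

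The obstacle met by Yang et al. (2024) was to decouple one coordinate from the acceptance event with error $O(d^{-1/2})$. We instead couple the whole vector to a Brownian motion. The drift is then needed only in Euclidean norm, and an $o(1)$ approximation of the acceptance function suffices.

Section 2 gives the algorithms and assumptions. Section 3 treats fixed $N$. Section 4 treats large $N$ and compares SMTM with MTM. All proofs are in the appendices.

## 2 Stereographic Multiple-Try Metropolis

### 2.1 The algorithms

Fix $\lambda>0$ and put $R=\sqrt{\lambda d}$. A point $z$ of the unit sphere in $\mathbb R^{d+1}$ corresponds to $x=Rz_{1:d}/(1-z_{d+1})$. On the sphere the target has density $\pi_S(z)\propto\pi(x)(R^2+|x|^2)^d$.

Let $Q_S(z,\cdot)$ be the law of $(z+h\xi)/|z+h\xi|$, where $\xi$ is standard Gaussian on $z^\perp$. This kernel is symmetric. The weight
$$\omega(z,\hat z)=\{\pi_S(\hat z)/\pi_S(z)\}^p$$
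is called globally-balanced if $p=1$ and locally-balanced if $p=1/2$.

**Algorithm 1 (SMTM; Wang and Yang, 2025).** From the state $z$:

1. Generate independent $\hat z_1,\dots,\hat z_N\sim Q_S(z,\cdot)$. Pick $\hat z$ among them with probabilities proportional to $\omega(z,\hat z_i)$.
2. Generate independent $z_1^*,\dots,z^*_{N-1}\sim Q_S(\hat z,\cdot)$, and put $z_N^*=z$.
3. Move to $\hat z$ with probability
$$1\wedge\frac{\pi_S(\hat z)\,\omega(\hat z,z)/\sum_i\omega(\hat z,z_i^*)}{\pi_S(z)\,\omega(z,\hat z)/\sum_i\omega(z,\hat z_i)}.$$

The case $N=1$ is SRWM. By $N=\infty$ we mean the locally-balanced *ideal scheme*. With $Z(z)=\int\omega(z,\hat z)Q_S(z,d\hat z)$, it proposes from $\omega(z,\hat z)Q_S(z,d\hat z)/Z(z)$ and accepts with probability $1\wedge Z(z)/Z(\hat z)$.

We write $X(k)\in\mathbb R^d$ for the chain. It always starts from $X=X(0)\sim\pi$.

### 2.2 The targets

Consider a sequence of targets $\pi\propto e^{-U}$ indexed by $d$, and the annuli
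$$\mathcal A_K=\{x:K^{-1}\le|x|/\sqrt d\le K\}.$$
A bound $a\lesssim b$ *on annuli* means $a\le C_Kb$ on each $\mathcal A_K$, with $C_K$ independent of $d$. Matrix norms are operator norms unless marked $F$.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $\lim_{K\to\infty}\liminf_d\pi(\mathcal A_K)=1$. On annuli, $|\nabla U|\lesssim\sqrt d$ and $\|\nabla^2U\|\lesssim1$.

Milinanni et al. (2026) impose the same derivative bounds on balls. For large $N$ we need more smoothness. Call a sequence of functions $g$ *tame* if, on annuli,
$$|\nabla g|\lesssim\sqrt d,\qquad\|\nabla^2g\|\lesssim1,\qquad|\nabla\Delta g|\lesssim\sqrt d.$$

**Assumption 2.** $U\in C^5(\mathbb R^d)$, and the functions $U$, $x\cdot\nabla U$, $|\nabla U|^2$ and $\Delta U$ are tame.

**Proposition 2.1.**

(a) Let $U=\sum_iu(x_i)$, where $u\in C^2$, $u''$ is bounded and $e^{-u}$ is a density with finite variance. Then Assumption 1 holds. Assumption 2 holds if also $u\in C^5$ and $xu'''$, $u^{(4)}$, $u^{(5)}$ are bounded.

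(b) Both assumptions hold for centred Gaussian and multivariate Student's $t$ targets whose scale matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. The degrees of freedom need only be bounded away from zero.

(c) Assumption 1 holds if $U\in C^2$, the eigenvalues of $\nabla^2U$ lie in a fixed compact subset of $(0,\infty)$, and the mode has norm $O(\sqrt d)$.

*Proof.* See Appendix A.1.

The speed depends on the state through three statistics:
$$m(x)=\frac{|x|^2}d,\qquad I(x)=\frac{|\nabla U|^2}d,\qquad J(x)=\frac{|G|^2}d,\quad\text{where }G=\nabla^2U\nabla U-\nabla\Delta U.$$
The statistic $J$ is used only under Assumption 2. Define
$$\sigma=h\sqrt d,\qquad\rho=\frac{\lambda+m}{2\sqrt\lambda},\qquad\kappa=\rho^{-2},\qquad\ell=\rho hd,$$
$$I_S=(I-\kappa)_+,\qquad J_S=(J-\kappa I^2)_+.$$
When $\sigma\to0$, a proposed jump from $x$ has Euclidean length about $\ell(x)$.

**Proposition 2.2.** Under Assumption 1, at $X\sim\pi$,
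$$x\cdot\nabla U=d+O_P(\sqrt d),\qquad\Delta U=dI+O_P(\sqrt d),\qquad I\ge1/m-o_P(1).$$
If Assumption 2 also holds, then
$$x\cdot G=dI+O_P(\sqrt d),\qquad J\ge I^3-o_P(1).$$

*Proof.* See Appendix A.2.

Since $\kappa\le1/m$, the positive parts in $I_S$ and $J_S$ are asymptotically immaterial, and $J_S\ge I^2I_S-o_P(1)$. The identity for $x\cdot G$ is a form of the virial theorem for the wave function $\sqrt\pi$.

### 2.3 Langevin limits

Let $Y$ be the stationary reversible diffusion
$$dY_t=-\tfrac12\nabla U(Y_t)\,dt+dB_t,\qquad Y_0=X.$$

**Definition 2.3.** Let $a=a_d:\mathbb R^d\to[0,1]$, and put $v=\ell(X)^2a(X)/d$. The chain has a *Langevin limit with acceptance profile $a$* if the following two statements hold.

* Its acceptance probability at $X$ is $a(X)+o_P(1)$.
* It can be coupled with $Y$ so that, for every $T<\infty$,
$$\frac1d\sum_{i=1}^d\ \max_{k\le T/\sigma^2}\big|X_i(k)-Y_i(kv)\big|^2\longrightarrow0\quad\text{in probability.}\tag{1}$$

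Thus one iteration is worth $v$ units of Langevin time.

## 3 Optimal Scaling with Fixed $N$

Let $W_1,\dots,W_N,W_1',\dots,W_{N-1}'$ be independent $\mathcal N(-s^2/2,s^2)$ variables. Put $S=\sum_{i\ge2}e^{pW_i}$ and $S'=\sum_ie^{pW_i'}$, and define
$$A(w;S,S')=\frac1{1+e^{-pw}S}\wedge\frac{e^w}{1+e^{pw}S'},\qquad a_N(s)=N\,\mathbb E A(W_1;S,S').$$
The function $A$ is $\phi_2^1$ of Wang and Yang (2025). In particular, $a_1(s)=2\Phi(-s/2)$, where $\Phi$ is the standard normal distribution function.

**Theorem 3.1.** Suppose that Assumption 1 holds, $N\ge1$ is fixed, $p\in\{1/2,1\}$ and $h\asymp d^{-1}$. Then SMTM has a Langevin limit with acceptance profile $a=a_N(\ell\sqrt{I_S})$.

*Proof.* See Appendix B.3.

**Corollary 3.2.** Let $\pi=f^{\otimes d}$, where $\log f\in C^2$ has bounded second derivative and $\int x^2f=1$. Put $I=\int f'^2/f$ and $\kappa=4\lambda/(1+\lambda)^2$. Fix $N$ and $p\in\{1/2,1\}$, and let $hd\to l\sqrt\kappa$ with $l>0$. Then $t\mapsto X_1(\lfloor dt\rfloor)$ converges weakly in the Skorokhod topology to the stationary solution of
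$$d\mathsf Y_t=\tfrac{v_0}2(\log f)'(\mathsf Y_t)\,dt+\sqrt{v_0}\,dB_t,\qquad v_0=l^2a_N\big(l\sqrt{I-\kappa}\big).$$

*Proof.* See Appendix B.4.

For $N=\lambda=1$, the speed is $2l^2\Phi(-l\sqrt{I-1}/2)$. This is the limit conjectured by Yang et al. (2024).

**Remark 3.3.** Consider a Student's $t$ target with fixed degrees of freedom $\nu$, and write $X=\Sigma^{1/2}\eta/\sqrt\Xi$ with $\eta$ standard Gaussian and $\Xi\sim\chi^2_\nu/\nu$. Then
$$m=\frac{\operatorname{tr}\Sigma}{d\,\Xi}+o_P(1),\qquad I=\frac{\Xi\operatorname{tr}\Sigma^{-1}}d+o_P(1).$$
The speed is therefore a function of $\Xi$. The proof shows that $m$ stays asymptotically constant over the horizon in (1). The relaxation of the radius takes longer, and our theorems do not describe it.

## 4 Large $N$ Regime

### 4.1 The diffusion limit

We say that a sequence of random variables *stays away from zero* if its reciprocals are tight. Put
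$$\Theta(x)=\rho^2I_S-\frac{8\log N}{(hd)^2},$$
with $\Theta=-\infty$ when $N=\infty$.

**Theorem 4.1.** Suppose that Assumptions 1 and 2 hold and $d^{-1}\lesssim h\lesssim d^{-2/3}$. Let $N=N_d\to\infty$ at any rate, or let $N=\infty$. If $|\Theta(X)|$ stays away from zero, then locally-balanced SMTM has a Langevin limit with acceptance profile
$$a=2\Phi\Big(-\frac{\ell^3\sqrt{J_S}}{8d}\Big)\,\mathbf 1\{\ell^2I_S<8\log N\}.\tag{2}$$

*Proof.* See Appendix C.4.

The indicator in (2) records whether there are enough candidates to imitate the ideal scheme. The other factor is the acceptance probability of that scheme. The hypothesis on $\Theta$ excludes only the critical window around the threshold.

### 4.2 Step sizes at which acceptance vanishes

**Theorem 4.2.** Suppose that Assumptions 1 and 2 hold and $I_S(X)$ stays away from zero.

(a) Let $d^{-1}\ll h\ll d^{-1/2}$. For every positive weight function and every finite $N$, the acceptance probability of Algorithm 1 at $X$ is at most
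$$N\exp\{-(1+o_P(1))\,\ell^2I_S/8\}.$$

(b) The acceptance rate of the ideal scheme tends to zero if $d^{-2/3}\ll h\ll d^{-1/2}$, and also if $h\gg d^{-1/2}$.

*Proof.* See Appendix C.5.

By part (a), no other weight function improves the constant $8$ in (2). By part (b), the step size $h\asymp d^{-1/3}$ gives a vanishing acceptance rate. The intuition behind the conjecture of Wang and Yang is nevertheless correct: at $h\asymp d^{-2/3}$, a unit of Langevin time costs order $d^{1/3}$ iterations, as it does with gradients. We make no claim about the window $h\asymp d^{-1/2}$.

### 4.3 Comparison with Euclidean MTM

**Theorem 4.3.** Theorems 3.1 and 4.1 also hold for Euclidean MTM with proposal $\mathcal N(x,\sigma^2\mathrm{Id})$, on setting $h=\sigma/\sqrt d$, $\rho=1$ and $\kappa=0$.

Now suppose that Assumption 1 holds, and that $m(X)\to1$ and $I(X)\to I$ in probability, for a constant $I>\kappa=4\lambda/(1+\lambda)^2$. In (b) and (c), suppose also that Assumption 2 holds, $J(X)$ converges in probability to a constant $J$, and $p=1/2$. For fixed $l>0$, the speed of SMTM has the following limits in probability.

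(a) If $N$ is fixed and $hd=l\sqrt\kappa$, then $dv\to l^2a_N(l\sqrt{I-\kappa})$.

(b) If $1\ll\log N\ll d^{2/3}$, $hd=l\sqrt{\kappa\log N}$ and $l^2(I-\kappa)\ne8$, then
$$dv/\log N\to l^2\,\mathbf 1\{l^2(I-\kappa)<8\}.$$

(c) If $\log N\gg d^{2/3}$ or $N=\infty$, and $hd=l\sqrt\kappa\,d^{1/3}$, then
$$d^{1/3}v\to2l^2\Phi\big(-l^3\sqrt{J-\kappa I^2}/8\big).$$
The maximizing $l$ has acceptance rate $0.574$, to three decimals.

In (a) and (b), the supremum over $l$ is $(1-\kappa/I)^{-1}$ times its Euclidean counterpart. In (c) the ratio is $(1-\kappa I^2/J)^{-1/3}$, and
$$1<(1-\kappa I^2/J)^{-1/3}\le(1-\kappa/I)^{-1/3}.\tag{3}$$

*Proof.* See Appendix C.6.

For product targets, $\kappa/I$ is the quantity $\alpha\beta\gamma$ of Wang and Yang (2025). Their ratio of approximate ESJDs is thus an exact ratio of diffusion speeds, valid for every $\lambda$ and for dependent targets. By (3), the advantage of the sphere survives with infinitely many tries, but shrinks to at most its cube root.

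## 5 Conclusion

Under local smoothness bounds, stationary SMTM follows the Langevin diffusion of its target in all coordinates jointly. The sphere affects the acceptance probability by replacing $I$ with $I-\kappa$ and $J$ with $J-\kappa I^2$. Locally-balanced weights reach the $d^{1/3}$ scaling of gradient methods, although for non-degenerate targets this takes $\log N$ of order at least $d^{2/3}$. The critical window for $N$, the scale $h\asymp d^{-1/2}$ and the slow radial motion in Remark 3.3 remain to be described.

## Appendix A: Proofs in Section 2

Throughout the appendices, $d$ is large. Constants may depend on $K$, $\lambda$, $T$ and the constants in the hypotheses, but not on $d$. We take $K$ large enough that $\pi(\mathcal A_K)\ge1/2$ and $K^{-1}<\sqrt\lambda<K$. By Assumption 1, it suffices to prove statements in probability on $\{X\in\mathcal A_K\}$ for each such $K$.

Two points of an annulus are joined inside it by a path of length at most three times their distance. Gradient bounds therefore give Lipschitz bounds. We normalize $U$ to vanish at some point of norm $\sqrt d$, so that $|U|\lesssim d$ on annuli. A *cutoff* is a function $\chi(m(x))$ with fixed $\chi\in C_c^\infty(0,\infty)$.

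The chain rule gives the following **closure rule**. Suppose that $g_1,\dots,g_j$ are tame and $|g_i|\lesssim d$ on annuli. If the derivatives of $F$ of orders one to three are bounded on the relevant ranges, uniformly in $d$, then $d\,F(g_1/d,\dots,g_j/d)$ is tame.

### A.1 Proof of Proposition 2.1

(a) Tightness follows from the law of large numbers, and $|u'(x)|\lesssim1+|x|$ gives the gradient bound. A sum $\sum_ik(x_i)$ is tame if $k''$ is bounded and $|k'''(x)|\lesssim1+|x|$. Under the extra hypotheses, this holds for $k=u$, $xu'$, $u'^2$ and $u''$.

(b) Up to a constant, $U=d\,F(x^T\Sigma^{-1}x/d)$ with $F'(r)=(d+\nu)/\{2(\nu+dr)\}$. In the Gaussian case $F'=1/2$. The function $F'$ and each of its derivatives are bounded on compact subsets of $(0,\infty)$, uniformly in $d$ and $\nu$. Apply the closure rule to the quadratic forms $x^T\Sigma^{-1}x$ and $x^T\Sigma^{-2}x$. Tightness follows from the representation in Remark 3.3.

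(c) The derivative bounds are immediate, and strong convexity gives $\mathbb E|X|^2\lesssim d$. The upper Hessian bound gives $\sup\pi\le C^d$, so $\pi(|x|<\sqrt d/K)\le(C'/K)^d$. ∎

### A.2 Proof of Proposition 2.2

**Lemma A.1.** Let $M$ be $\mathbb R^d$, or a round sphere of dimension at most $d$ and radius at least $\sqrt d/2$. Let $\mu\propto e^{-\Psi}$ be a probability measure on $M$, and let $g\in C_c^2(M)$. Suppose that $\Psi$ is $C^2$ near the support of $g$. Suppose that on this support $|\nabla g|\lesssim\sqrt d$ and the Hessians of $g$ and $\Psi$ are $O(1)$. Then
$$\int(\Delta g-\nabla\Psi\cdot\nabla g)^2\,d\mu\lesssim d.$$

*Proof.* By the integrated Bochner formula, the integral equals
$$\int\big\{\|\nabla^2g\|_F^2+(\mathrm{Ric}+\nabla^2\Psi)(\nabla g,\nabla g)\big\}\,d\mu.$$
The formula extends to $C^2$ functions by approximation. Both terms are $O(d)$. ∎

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. Direct computation gives
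$$\mathcal L(|x|^2/2)=d-x\cdot\nabla U,\qquad\mathcal LU=\Delta U-|\nabla U|^2,$$
$$\mathcal L(x\cdot\nabla U)=2\Delta U-|\nabla U|^2-x\cdot G,\qquad\mathcal L(|\nabla U|^2/2)=\|\nabla^2U\|_F^2-\nabla U\cdot G.$$
Apply Lemma A.1 to each function multiplied by a cutoff. The first two expressions are $O_P(\sqrt d)$ under Assumption 1, and the last two under Assumption 2. This proves the three identities.

The Cauchy–Schwarz inequality for $x\cdot\nabla U$ gives $mI\ge1-o_P(1)$. Finally, $\|\nabla^2U\|_F^2\ge(\Delta U)^2/d$, so
$$\sqrt{IJ}\ge\nabla U\cdot G/d\ge I^2-o_P(1).$$
Since $I$ is tight and stays away from zero, $J\ge I^3-o_P(1)$. ∎

## Appendix B: Proofs in Section 3

From now on, except in the last step of Appendix C.5, we have
$$\sigma\to0,\qquad\sigma\sqrt d\ge c>0.$$
Let $\gamma$ be the standard Gaussian measure in dimension $d$, and let $\mathbb B=\{|\xi|\le2\sqrt d\}$. Then $\gamma(\mathbb B^c)\le e^{-cd}$.

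We use two standard results. First, if $\nu\propto e^{-\Psi}$ and $\nabla^2\Psi\succeq c\,\mathrm{Id}$, then
$$\operatorname{Var}_\nu g\le\frac1c\int|\nabla g|^2d\nu,\qquad\frac c2\mathcal W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'|\nu)\le\frac1{2c}\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu'.\tag{B.1}$$
These are the Poincaré, Talagrand and logarithmic Sobolev inequalities (Bakry, Gentil and Ledoux, 2014).

Second, the Lyons–Zheng decomposition (Fukushima, Oshima and Takeda, 2011, Section 5.7) and Doob's inequality give, for $g\in C_c^1$ and a universal $C$,
$$\mathbb E\sup_{t\le T}|g(Y_t)-g(Y_0)|^2\le CT\int|\nabla g|^2d\pi.\tag{B.2}$$

### B.1 Geometry of one proposal

Put $y=\sqrt d\,z$, a point of the sphere $\mathbb S$ of radius $\sqrt d$, and write $e=y/\sqrt d$. We regard functions of $x$ as functions on $\mathbb S$, and extend them to be constant along rays of $\mathbb R^{d+1}$. Derivatives in $\mathbb R^{d+1}$ are denoted by $D$. A proposal is
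$$y'=y+\sigma\xi,\qquad\hat y=\sqrt d\,y'/|y'|,\qquad\xi\sim\gamma\text{ on }e^\perp.$$

The differential of $y\mapsto x$ on $e^\perp$ is $\rho$ times an isometry. We use this isometry to identify $e^\perp$ with $\mathbb R^d$. On $\mathbb S$ we then have
$$Dg=\rho\nabla g,\qquad\Delta_Sg=\rho^2\Delta g-(d-2)\rho\nabla\rho\cdot\nabla g,\qquad\nabla\rho=\frac x{\sqrt\lambda\,d},\tag{B.3}$$
where $\Delta_S$ is the Laplace–Beltrami operator.

The spherical target is proportional to $e^{-V}$, where $V=U-d\log(\lambda+m)$. Its gradient is $\nabla V=\nabla U-2x/(\lambda+m)$. By Proposition 2.2,
$$s(y)^2:=\sigma^2|DV(y)|^2=\ell^2I_S+o_P(\sigma^2d).\tag{B.4}$$

On the part of $\{|y|\ge\sqrt d\}$ lying over an annulus, the map $y\mapsto Ry_{1:d}/(|y|-y_{d+1})$ has first derivative $O(1)$ and second derivative $O(d^{-1/2})$. Hence, if $g$ is supported in an annulus with $|\nabla g|\lesssim\sqrt d$ and $\|\nabla^2g\|\lesssim1$, then
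$$|Dg|\lesssim\sqrt d,\qquad\|D^2g\|\lesssim1\qquad\text{on }\{|y|\ge\sqrt d\}.\tag{B.5}$$

Let $\tilde V$ be $V$ times a cutoff equal to one on $\mathcal A_{4K}$. It satisfies (B.5). Put $\mathcal L_S=\Delta_S-D\tilde V\cdot D$. For every $g$ as above, Lemma A.1 gives
$$\int_{\mathcal A_{4K}}(\mathcal L_Sg)^2\,d\pi\lesssim d.\tag{B.6}$$

We also need the Euclidean increment. Let $\delta=1-z_{d+1}=2\lambda/(\lambda+m)$ and $\beta=\sqrt{1+h^2|\xi|^2}-1$. The last ambient coordinate of $\xi$ is $c_x\cdot\xi$ for some vector with $|c_x|\le1$. Substitution in the projection formula gives
$$\hat x-x=\frac{\sigma\rho\,\xi-\beta x/\delta}{1+(\beta-h\,c_x\cdot\xi)/\delta}.$$
Since $h^2d/(2\delta)=\sigma^2\rho^2/(\lambda+m)$, on annuli and for $\xi\in\mathbb B$ we obtain
$$\hat x-x=\sigma\rho\,\xi-\frac{\sigma^2\rho^2x}{\lambda+m}+r,\qquad|r|\lesssim\sigma^3\sqrt d+\sigma^2\Big(|c_x\cdot\xi|+\big||\xi|-\sqrt d\big|\Big).\tag{B.7}$$

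### B.2 A criterion for a Langevin limit

Call an accepted move *regular* if its Gaussian vector $\xi$ lies in $\mathbb B$. Let $\mu_x$ be the sub-probability law of $\xi$ on the event of a regular move from $x$. Let $\bar a(x)$ be its mass.

Call a profile $a$ *stable* if $a(X')-a(X)=o_P(1)$ whenever the statistics $m$, $I$ and, if used, $J$ differ by $o_P(1)$ between $X'$ and $X$. The profile in Theorem 3.1 is stable by continuity. The profile in Theorem 4.1 is stable by continuity and the hypothesis on $\Theta$.

**Lemma B.1.** Suppose that $a$ is stable and the following conditions hold.

* **(i)** Uniformly on each annulus, an irregular move has probability at most $e^{-cd}$, and $\int(d\mu_x/d\gamma)^2d\gamma\le e^{C\sigma^2d}$.
* **(ii)** At $X\sim\pi$, we have $\bar a=a+o_P(1)$ and $\int\xi\,d\mu_X=-\tfrac12\bar a\,\sigma DV+o_P(\sigma\sqrt d)$.

Then the chain has a Langevin limit with acceptance profile $a$.

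*Proof.* Let $\mu$ be any measure of mass $b\in(0,1]$ satisfying the integral bound in (i). Jensen's inequality gives $\mathrm{KL}(\mu/b\,|\gamma)\le C\sigma^2d+2\log(1/b)$. By (B.1),
$$b\,\mathcal W_2^2(\mu/b,\gamma)\lesssim\sigma^2d,\qquad\Big|\int\xi\,d\mu\Big|\lesssim\sqrt b\,\sigma\sqrt d.\tag{B.8}$$

*Step 1: the coupling.* Set $\tau_0=0$. Given $X(k)=x$, use randomness independent of $B$ to decide whether a regular move occurs. Let $\iota_k$ be its indicator, and put
$$\tau_{k+1}=\tau_k+\iota_k\sigma^2\rho(x)^2.$$
If $\iota_k=1$, then $\eta=(B_{\tau_{k+1}}-B_{\tau_k})/(\sigma\rho)$ has conditional law $\gamma$, by the strong Markov property. Draw $\xi$ given $\eta$ from an optimal coupling of $\gamma$ and $\mu_x/\bar a(x)$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). If $\iota_k=0$, complete the transition using independent randomness. The resulting chain has the correct law.

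By (B.7), when no irregular move occurs,
$$X(k+1)-X(k)=B_{\tau_{k+1}}-B_{\tau_k}-\tfrac12(\tau_{k+1}-\tau_k)\nabla U(X(k))+E_k,$$
where
$$E_k=\iota_k\big\{\sigma\rho\,(\xi-\eta+\tfrac12\sigma DV)+r\big\}.$$

*Step 2: the errors.* Write $\mathbb E_k$ for expectation given the past, and suppose that $X(k)\in\mathcal A_{3K}$. The last bracket in (B.7) is a $2$-Lipschitz function of $\xi$ with $\gamma$-mean $O(1)$. Thus (B.8) gives $\mathbb E_k[\iota_k|r|]\lesssim\sigma^3\sqrt d$. Also, $|r|\lesssim\sigma^2\sqrt d$ on $\mathbb B$. It follows that
$$\mathbb E_k|E_k|^2\lesssim\sigma^4d,\qquad\mathbb E_kE_k=\sigma\rho\Big(\int\xi\,d\mu_x+\tfrac12\bar a\sigma DV\Big)+O(\sigma^3\sqrt d).$$
The conditional mean is $O(\sigma^2\sqrt d)$. By stationarity and (ii), its $L^1$ norm on $\{X(k)\in\mathcal A_{3K}\}$ is $o(\sigma^2\sqrt d)$, uniformly in $k$.

For a vector sequence $F$, put $\|F\|_k^2=\sum_i\max_{j\le k}|F_i(j)|^2$. Let $n=\lfloor T/\sigma^2\rfloor$. Split the partial sums of $E_k\mathbf 1\{X(k)\in\mathcal A_{3K}\}$ into a martingale and a sum of conditional means. By Doob's inequality in each coordinate, the martingale has $\|\cdot\|_n$-norm $O_P(\sigma\sqrt d)$. By the triangle inequality, the other part has norm $o_P(\sqrt d)$. The probability of an irregular move from $\mathcal A_{3K}$ before time $n$ tends to zero.

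*Step 3: the diffusion.* Put $T'=T\sup_{\mathcal A_{3K}}\rho^2$. The statistics $m$, $I$ and $J$ have gradients $O(d^{-1/2})$ on annuli. Apply (B.2) to their products with a cutoff. On $\{X\in\mathcal A_K\}$, with probability tending to one, $Y$ stays in $\mathcal A_{2K}$ up to time $T'$, and the statistics change by $o_P(1)$ uniformly along its path.

On this event, for any $\varepsilon_d\to0$,
$$\sum_i\ \sup_{t,t'\le T',\ |t-t'|\le\varepsilon_d}|Y_i(t)-Y_i(t')|^2=o_P(d).\tag{B.9}$$
Indeed, the Brownian part has expectation $o(d)$. The drift part is at most $\varepsilon_d\int_0^{T'}|\nabla U(Y_t)|^2dt$.

*Step 4: comparison.* Put $F(k)=X(k)-Y(\tau_k)$. Consider $k\le n$ up to and including the first exit time of the chain from $\mathcal A_{3K}$. Since $\nabla U$ is Lipschitz on that annulus, Steps 2 and 3 give
$$\|F\|_k\le o_P(\sqrt d)+C\sigma^2\sum_{j<k}\|F\|_j,$$
with an error term that does not depend on $k$. Gronwall's inequality yields $\|F\|_k=o_P(\sqrt d)$. As $Y$ stays in $\mathcal A_{2K}$, the probability that the exit occurs by time $n$ tends to zero.

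It follows that the statistics of $X(k)$ are uniformly within $o_P(1)$ of those of $X$. The martingale $\tau_k-\sigma^2\sum_{j<k}(\rho^2\bar a)(X(j))$ has variance $O(\sigma^2)$ up to the exit time. By stationarity and (ii), we may replace $\bar a$ with $a$ in this sum. Stability then gives $\max_{k\le n}|\tau_k-kv|=o_P(1)$. Together with (B.9), this proves (1). ∎

### B.3 Proof of Theorem 3.1

Here $\sigma^2d\asymp1$. Since the law of the selected vector is at most $N\gamma$, condition (i) holds. For $y\in\mathcal A_K$, all points used by the algorithm lie in $\mathcal A_{2K}$ with probability tending to one. We may therefore compute with $\tilde V$.

*Step 1: proposals are typical.* Let $t=\sigma^2/2$. For $u\le t$, let $\hat y_u$ be the radial projection of $y+\sqrt{2u}\,\xi$ onto $\mathbb S$. By (B.5), uniformly in $y$,
$$\mathbb E\,e^{\tilde V(y)-\tilde V(\hat y_u)}\le\mathbb E\,e^{-\sqrt{2u}\,D\tilde V(y)\cdot\xi+Cu|\xi|^2}\lesssim1.$$
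The proposal kernel is symmetric, and $|\xi|$ is a function of the distance travelled. Hence, for $y\sim\pi$ and every set $\mathcal E$,
$$\mathbb P(y\in\mathcal A_K,\ \xi\in\mathbb B,\ \hat y_u\in\mathcal E)\lesssim\pi(\mathcal E).\tag{B.10}$$

*Step 2: one log-ratio.* The function $\xi\mapsto\tilde V(y+\sigma\xi)-\sigma D\tilde V(y)\cdot\xi$ has gradient $O(\sigma^2|\xi|)$. Its variance is therefore $O(\sigma^4d)=o(1)$.

Let $\Delta_e$ be the Laplacian of the hyperplane $y+e^\perp$. The heat equation gives
$$\mathbb E\tilde V(y+\sigma\xi)-\tilde V(y)=\int_0^t\mathbb E\,\Delta_e\tilde V(y+\sqrt{2u}\,\xi)\,du.$$
For $\xi\in\mathbb B$ and $y'=y+\sqrt{2u}\,\xi$,
$$\Delta_e\tilde V(y')=\frac d{|y'|^2}\Delta_S\tilde V(\hat y_u)+O(1)=|DV(y)|^2+O(\sigma d)+O\big(|\mathcal L_S\tilde V(\hat y_u)|\big).$$
By (B.6) and (B.10), the last term has expectation $O(\sqrt d)$. The contribution of $\mathbb B^c$ is exponentially small. Therefore
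$$V(y)-V(\hat y)=-s(y)^2/2-\sigma DV(y)\cdot\xi+o_P(1).\tag{B.11}$$

*Step 3: the accepted vector.* By (B.10), the expansion (B.11) also applies to the auxiliary proposals from $\hat y_1$. Moreover, $s(\hat y_1)=s(y)+o_P(1)$. So all $2N-1$ log-ratios are within $o_P(1)$ of conditionally independent variables $W_i,W_i'$ as in Section 3, with $s=s(y)$. In particular,
$$W_1=-s^2/2-\sigma DV(y)\cdot\xi_1.$$

The probability of selecting and accepting the first candidate is $A$ evaluated at the true log-ratios. Since $A$ is bounded and continuous, this probability differs from $A(W_1;S,S')$ by $o(1)$ in $L^2$. Hence $\bar a=a_N(s)+o_P(1)$. Bessel's inequality, $|\mathbb E[F\xi_1]|\le\|F\|_{L^2}$ conditionally on $y$, also gives
$$\int\xi\,d\mu_x=N\,\mathbb E[\xi_1A(W_1;S,S')\mid y]+o_P(1).$$

The vector on the right is parallel to $DV(y)$, and vanishes if $s=0$. We have $A(w;S,S')=e^wA(-w;S',S)$, and the density $g$ of $W_1$ satisfies $e^wg(w)=g(-w)$. Since $S$ and $S'$ are exchangeable and independent of $W_1$, it follows that $\mathbb E[W_1A]=0$. Thus the vector equals $-\tfrac12a_N(s)\sigma DV(y)$. With (B.4), this proves (ii), and Lemma B.1 applies. ∎

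### B.4 Proof of Corollary 3.2

The law of large numbers gives $dv\to v_0$. Choose an index $i$ uniformly, independently of everything else. By (1), the paths $X_i(\lfloor d\,\cdot\rfloor)$ and $Y_i(v_0\,\cdot)$ are uniformly close on compact intervals, in probability. By permutation symmetry, the first has the law of $X_1(\lfloor d\,\cdot\rfloor)$. The second has the law of $\mathsf Y$. ∎

## Appendix C: Proofs in Section 4

Write $w=e^{\{V(y)-V(\hat y)\}/2}$, so that $Z(y)=\int w\,d\gamma$. Define $\tilde w$ and $\tilde Z$ in the same way from $\tilde V$. Put $\varphi=-\tilde V/2$, $\psi=e^\varphi$ and $t=\sigma^2/2$.

### C.1 Localization

**Lemma C.1.** Uniformly for $y\in\mathcal A_{2K}$, we have $Z/\tilde Z\to1$, and the total variation distance between $w\gamma/Z$ and $\tilde w\gamma/\tilde Z$ tends to zero. Condition (i) holds for locally-balanced SMTM, uniformly in $1\le N\le\infty$.

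*Proof.* We have $\log\tilde w=\sigma D\varphi(y)\cdot\xi+O(\sigma^2|\xi|^2)$. This gives $\int\tilde w^2d\gamma\le e^{C\sigma^2d}$, and then $\int_{\mathbb B^c}\tilde w\,d\gamma\le e^{-cd}$ by Cauchy–Schwarz. Since $w=\tilde w$ on $\mathbb B$, it also gives $\gamma(w\ge b)\ge1/2$ for $b=e^{-C\sigma^2d}$. The same holds for $\tilde w$, so $Z,\tilde Z\ge b/2$.

There is $r_0>0$, independent of $d$, such that $w=\tilde w$ whenever $r=h|\xi|\le r_0$. The density of $Q_S$ relative to the uniform probability is at most
$$(C/\sigma)^d(1+r^2)^{(d+1)/2}e^{-dr^2/(2\sigma^2)}.$$
For $r\ge r_0$, this is at most $e^{-cd/\sigma^2}$.

Normalize $\pi_S$ relative to the uniform probability. Then $\int\sqrt{\pi_S}\le1$. Also $\pi_S(y)\ge e^{-Cd}$, because $\mathcal A_{2K}$ has mass at least $1/2$ and $V$ oscillates by $O(d)$ on it. Hence $\int_{\mathbb B^c}w\,d\gamma\le e^{-cd}$, which proves the first assertion.

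For finite $N$, let $M$ count the other $N-1$ candidates with weight at least $b$. A candidate of weight $w$ is selected with probability at most $(1\vee w/b)/(1+M)$. Since $M$ is binomial with success probability at least $1/2$, we have $\mathbb E(1+M)^{-1}\le2/N$. The selected vector therefore has density at most $2(1+w/b)$ relative to $\gamma$. This bound also holds for $N=\infty$, and it implies (i). ∎

### C.2 The tilted proposal

Fix $y\in\mathbb S$. For $0<u\le t$, let $\mathbb E_u$ denote expectation under the density proportional to
$$\exp\{\varphi(y')-|y'-y|^2/(4u)\}\qquad\text{on }y+e^\perp.$$
For $u=t$, this is the ideal proposal associated with $\tilde V$. We write $\operatorname{sd}_u$ for standard deviation.

**Lemma C.2.** The following hold uniformly in $y$ and $u$.

(a) $\operatorname{Var}_ug\le4u\,\mathbb E_u|Dg|^2$. The law of $y'$ is within $O(u^{3/2}\sqrt d)$ of $\mathcal N(y+2uD\varphi(y),2u\,\mathrm{Id})$ in $\mathcal W_2$. Moreover, $\mathbb E_u|y'-y|^4\lesssim u^2d^2$.

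(b) For a unit vector $n\in e^\perp$, the variable $\zeta=n\cdot(y'-\mathbb E_uy')/\sqrt{2u}$ has variance $1+O(u)$. Its law is within $O(u)$ of $\mathcal N(0,1)$ in total variation.

(c) If $g$ satisfies (B.5), then $\operatorname{sd}_u\{g(y')-Dg(y)\cdot y'\}\lesssim u\sqrt d$. If $g$ is also constant along rays, then $\mathbb E_u(\partial_eg)^2\lesssim\sigma^4d$.

*Proof.* (a) The density is strongly log-concave with constant $1/(4u)$. The gradient of its log-ratio to the stated Gaussian is $O(|y'-y|)$. Now apply (B.1). The fourth moment follows from the second moment and the variance bound for $|y'-y|^2$.

(b) Integration by parts gives
$$\mathbb E_u[\zeta k(\zeta)-k'(\zeta)]=\sqrt{2u}\operatorname{Cov}_u(k(\zeta),\partial_n\varphi)=O\big(u\operatorname{sd}_uk(\zeta)\big).$$
The choice $k(\zeta)=\zeta$ gives the variance. Stein's method bounds the total variation distance by the supremum of the left side over $|k|\le\sqrt{\pi/2}$ and $|k'|\le2$ (Chen, Goldstein and Shao, 2011).

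(c) The first claim follows from (a). For the second, $y'\cdot Dg(y')=0$ implies
$$\sqrt d\,\partial_eg(y')=-(y'-y)\cdot Dg(y)+O(|y'-y|^2).$$
By (a), the right side has $L^2$ norm $O(ud+\sqrt{ud})=O(\sigma^2d)$. ∎

Define
$$H=\Delta_S\psi/\psi=\Delta_S\varphi+|D\varphi|^2\qquad\text{on }\mathbb S.$$
By (B.3), $H/d$ is a smooth function of $m$, $U/d$, $x\cdot\nabla U/d$, $|\nabla U|^2/d$ and $\Delta U/d$. So $H$ is tame by the closure rule. It is supported in an annulus and satisfies $|H|\lesssim d$. Consequently it satisfies (B.5), and (B.3) gives
$$|D\Delta_SH|+|D\mathcal L_SH|\lesssim\sqrt d.$$

Let $\Delta_y$ be the Laplacian of $\mathbb R^{d+1}$, and put
$$H_1(y')=\frac{\Delta_y\psi}\psi(y')=\frac d{|y'|^2}H(y').$$
In polar coordinates,
$$\Delta_yH_1=\frac d{|y'|^4}\{d\,\Delta_SH-2(d-3)H\}.$$
Thus $H_1$ satisfies (B.5), and $|D\Delta_yH_1|\lesssim\sqrt d$.

On the hyperplane,
$$H_e:=\Delta_e\psi/\psi=H_1-\mathcal R,\qquad\mathcal R=(\partial_e\varphi)^2+\partial_e^2\varphi.$$
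Lemma C.2 gives
$$\mathbb E_u|\mathcal R|\lesssim\sigma^4d+1,\qquad\operatorname{sd}_u\mathcal R\lesssim\sqrt u\,\sigma^2\sqrt d+1.\tag{C.1}$$
Let $D_\perp$ denote the gradient within the hyperplane, and let $\mathcal L_e=\Delta_e+2D_\perp\varphi\cdot D_\perp$. Applying the heat equation to $\psi$ and to $\psi g$ yields
$$\log\tilde Z(y)=\int_0^t\mathbb E_uH_e\,du,\qquad\frac d{du}\mathbb E_ug=\mathbb E_u\mathcal L_eg+\operatorname{Cov}_u(g,H_e).\tag{C.2}$$

**Lemma C.3.** Uniformly on $\mathbb S$,
$$\log\tilde Z=tH+O(\sigma^3d),\qquad|D\log\tilde Z-tDH|\lesssim\sigma^4\sqrt d+\sigma.$$

*Proof.* The first claim follows from (C.1), (C.2) and $|DH_1|\lesssim\sqrt d$.

For the second, fix a unit vector $n\in e^\perp$. The proposal commutes with rotations. Differentiating along the rotation in the plane spanned by $e$ and $n$ gives
$$\partial_n\log\tilde Z(y)=\{\mathbb E_t\partial_n\varphi-\partial_n\varphi(y)\}-d^{-1/2}\,\mathbb E_t[n\cdot(y'-y)\,\partial_e\varphi].$$
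By Lemma C.2, the last term is $O(\sigma^4\sqrt d+\sigma^3)$.

The term in braces is the derivative obtained by translating the centre of the Gaussian in direction $n$ while keeping the hyperplane fixed. Under this translation, the derivative of $\mathbb E_ug$ is
$$\frac{\operatorname{Cov}_u(g,n\cdot y')}{2u}=\mathbb E_u\partial_ng+\operatorname{Cov}_u(g,\partial_n\varphi).\tag{C.3}$$
The first identity in (C.2) holds for every centre in the hyperplane, so we may differentiate it. Use the right side of (C.3) for $H_1$ and the left side for $\mathcal R$. The term in braces becomes
$$\int_0^t\big\{\mathbb E_u\partial_nH_1+O(\sigma^2\sqrt d+u^{-1/2})\big\}\,du.$$

It remains to apply (C.2) to $g=\partial_nH_1$. We have
$$\mathcal L_eg=\partial_n\Delta_yH_1+2D_\perp\varphi\cdot D_\perp g-\partial_n\partial_e^2H_1.$$
The first two terms are $O(\sqrt d)$. The third has expectation $O(u^{-1/2})$, by (C.3) applied to the bounded function $\partial_e^2H_1$. Also, $\operatorname{Cov}_u(g,H_e)=O(\sqrt d)$. Hence
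$$\mathbb E_u\partial_nH_1=\partial_nH(y)+O(u\sqrt d+\sqrt u).$$
Integration over $u$ finishes the proof. ∎

### C.3 The acceptance ratio of the ideal scheme

The next lemma compares the proposal with a Hamiltonian flow, a device familiar from the analysis of Langevin samplers (Chen and Gatmiry, 2023).

**Lemma C.4.** If $k\in C^1(\mathbb S)$ and $|Dk|\le\varepsilon$, then for $u\le t$,
$$\int_{\mathcal A_K}\mathbb E_u|k(\hat y)-k(y)|\,d\pi\lesssim\varepsilon(\sigma+\sigma^3\sqrt d).$$

*Proof.* Let $\mathsf y$ solve
$$\ddot{\mathsf y}=-D\tilde V(\mathsf y)-|\dot{\mathsf y}|^2\mathsf y/d,\qquad\mathsf y(0)=y,\qquad\dot{\mathsf y}(0)=\xi\sim\gamma.$$
This flow on the tangent bundle of $\mathbb S$ preserves $e^{-\tilde V}\mathrm{vol}\otimes\gamma$.

For $y\in\mathcal A_K$ and $\xi\in\mathbb B$, the path stays in $\mathcal A_{2K}$ up to time $\sqrt{2u}$, and its third derivative is $O(\sqrt d)$. Both $\mathsf y(\sqrt{2u})$ and the radial projection of $y+\sqrt{2u}\,\xi+2uD\varphi(y)$ therefore equal
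$$y+\sqrt{2u}\,\xi+2uD\varphi(y)-u|\xi|^2y/d+O(\sigma^3\sqrt d).$$
Radial projection is $1$-Lipschitz outside the ball of radius $\sqrt d$. By Lemma C.2(a), we can couple $\hat y$ and $\mathsf y(\sqrt{2u})$ at mean distance $O(\sigma^3\sqrt d)$.

Restricted to $\{y\in\mathcal A_K,\ \xi\in\mathbb B\}$, the law of $(\mathsf y,\dot{\mathsf y})$ at each time is at most $\pi\otimes\gamma$. Thus $|Dk(\mathsf y)\cdot\dot{\mathsf y}|$ has restricted mean at most $\varepsilon$. Integrating over time gives the term $\varepsilon\sigma$. The event $\mathbb B^c$ contributes $O(\varepsilon\sqrt d\,e^{-cd})$. ∎

**Lemma C.5.** Let $W=\log\tilde Z(y)-\log\tilde Z(\hat y)$ and $s_*=\sigma t|DH(y)|$. There is a variable $\zeta$ as in Lemma C.2(b) such that
$$\operatorname{sd}_t(W+s_*\zeta)\lesssim\sigma^4\sqrt d+\sigma^2.\tag{C.4}$$
For $y\sim\pi$, on $\mathcal A_K$,
$$s_*=\frac{\ell^3\sqrt{J_S}}{4d}+o_P(\sigma^3\sqrt d).\tag{C.5}$$
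If $\sigma^3\sqrt d=O(1)$, then also $\mathbb E_tW=-s_*^2/2+o_P(1)$.

*Proof.* Write $\log\tilde Z=tH+g$, so that $|Dg|\lesssim\sigma^4\sqrt d+\sigma$ by Lemma C.3. Take $n$ in the direction of $DH(y)$. Then (C.4) follows from Lemma C.2(a) for $g$ and Lemma C.2(c) for $H$.

On $\mathcal A_K$, substituting $\varphi=-U/2+(d/2)\log(\lambda+m)$ in (B.3) gives the exact formula
$$H=\rho^2\Big(\frac{|\nabla U|^2}4-\frac{\Delta U}2\Big)+\frac d4+\frac m{2\lambda}-\frac{\rho\,x\cdot\nabla U}{\sqrt\lambda\,d}.$$
The last two terms have gradients $O(d^{-1/2})$. The bracket has gradient $G/2$, and by Proposition 2.2 its value is $-dI/4+O_P(\sqrt d)$. Hence
$$DH=\frac{\rho^3}2\Big(G-\frac{2Ix}{\lambda+m}\Big)+o_P(\sqrt d).$$
Since $x\cdot G=dI+O_P(\sqrt d)$,
$$\frac1d\Big|G-\frac{2Ix}{\lambda+m}\Big|^2=J-\frac{4I^2}{\lambda+m}+\frac{4I^2m}{(\lambda+m)^2}+o_P(1)=J-\kappa I^2+o_P(1).$$
This proves (C.5).

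Now suppose that $\sigma^3\sqrt d=O(1)$. Lemma C.4 gives $\mathbb E_tg(\hat y)-g(y)=o_P(1)$. By (C.2),
$$-\mathbb E_tW=t\int_0^t\{\mathbb E_u\mathcal L_eH+\operatorname{Cov}_u(H,H_e)\}\,du+o_P(1).$$
For the first integrand,
$$\mathcal L_eH(y')=\frac d{|y'|^2}\mathcal L_SH(\hat y)-\partial_e^2H-2\,\partial_e\varphi\,\partial_eH.$$
The last two terms contribute $O(\sigma^4+\sigma^8d)=o(1)$, by Lemma C.2(c). The function $k=t^2\mathcal L_SH$ has gradient $O(\sigma^4\sqrt d)=o(1)$. By (B.6), its $L^2(\pi)$ norm on $\mathcal A_K$ is of the same order. Lemma C.4 then gives $\int_{\mathcal A_K}\mathbb E_u|k(\hat y)|\,d\pi\to0$, uniformly in $u$. So the first integrand contributes $o_P(1)$.

For the second, $H$ and $H_1$ have the same tangential gradient at $y$. Lemma C.2(b), (c) and (C.1) give
$$\operatorname{Cov}_u(H,H_e)=2u|DH(y)|^2+O(\sigma^3d+\sigma\sqrt d).$$
Its contribution is $t^3|DH|^2+o(1)=s_*^2/2+o(1)$. ∎

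### C.4 Proof of Theorem 4.1

By Lemmas B.1 and C.1, it remains to check (ii). We will use the following consequence of (B.8). If two measures satisfy the integral bound in (i) and are at total variation distance $o(1)$, then their first moments differ by $o(\sigma\sqrt d)$. To see this, apply (B.8) to the positive and negative parts of their difference.

*Step 1: $N=\infty$.* By Lemma C.1, we may use $\tilde V$. Put $\alpha=1\wedge e^W$. Lemmas C.2(b) and C.5 give
$$\mathbb E_t\alpha=2\Phi(-s_*/2)+o_P(1),$$
which agrees with (2) by (C.5).

By Lemma C.2(a), $\mathbb E_t\xi=-\sigma DV/2+O(\sigma^2\sqrt d)$. The covariance matrix of $\xi$ is $O(1)$, and $\alpha$ is a $1$-Lipschitz function of $W$. Therefore
$$|\operatorname{Cov}_t(\alpha,\xi)|\lesssim\operatorname{sd}_tW\lesssim\sigma^3\sqrt d+\sigma^2=o(\sigma\sqrt d).$$
The contribution of $\mathbb B^c$ is exponentially small, so (ii) holds.

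*Step 2: the size of the weights.* Put $\Lambda(y)=\sigma^2|D\varphi(y)|^2/2$, which equals $s(y)^2/8$ on $\mathcal A_{2K}$. Apply (B.1) with reference measure $\gamma$:
$$\tfrac12|\mathbb E_t\xi|^2\le\mathbb E_t\log(\tilde w/\tilde Z)\le\tfrac12\sigma^2\,\mathbb E_t|D\varphi|^2.$$
Both bounds equal $\Lambda+O(\sigma^3d)$. Also, $\operatorname{sd}_t\log\tilde w\lesssim\sigma\sqrt d$. So under the ideal proposal, uniformly for $y\in\mathcal A_{2K}$,
$$\log(w/Z)=\Lambda+O(\sigma^3d)+O_P(\sigma\sqrt d).\tag{C.6}$$
Next, $H=\mathcal L_S\varphi-|D\varphi|^2$. For $y\sim\pi$, Lemmas C.1 and C.3 and (B.6) give
$$\log Z=-\Lambda+o_P(\sigma^2d).\tag{C.7}$$
This step does not use the bound $\sigma^3\sqrt d=O(1)$.

*Step 3: enough tries.* Fix $\varepsilon>0$ and work on $\{y\in\mathcal A_K,\ \Theta\le-\varepsilon\}$. Put $\Gamma=\log N-\Lambda(y)$. By (B.4), outside an event of vanishing probability, $\Gamma\gtrsim\sigma^2d+\log N\to\infty$. By (C.6) and (C.7), under the ideal proposal,
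$$\log\frac w{NZ(y)}=-(1+o_P(1))\Gamma,\qquad\log\frac{1/w}{NZ(y)}=-(1+o_P(1))\Gamma.\tag{C.8}$$

Let $S$ be the sum of the other $N-1$ candidate weights. We use the truncation argument of Chatterjee and Diaconis (2018). Truncating each weight at $e^{-\Gamma/2}NZ$, and bounding the variance of the truncated sum, gives
$$\mathbb E\Big[\Big|\frac S{NZ}-1\Big|\ \Big|\ y\Big]\le\frac1N+e^{-\Gamma/4}+2\int\frac wZ\,\mathbf 1\{w>e^{-\Gamma/2}NZ\}\,d\gamma.$$
This tends to zero by (C.6). Since $\Lambda(\hat y)=\Lambda(y)+O(\sigma^3d)$ on $\mathbb B$, the same argument shows that the sum $S'$ of the $N-1$ auxiliary weights satisfies $S'/\{NZ(\hat y)\}\to1$.

Relative to the ideal proposal, the law of the accepted vector has density
$$\mathbb E\Big[\frac{NZ(y)}{\max\{w+S,\ 1/w+S'\}}\ \Big|\ y,\xi\Big].$$
By (C.8), the fraction differs from $1\wedge Z(y)/Z(\hat y)$ by $o_P(1)$. It is bounded by $NZ(y)/(w+S)$. This bound tends to one in probability, and its mean given $y$ is exactly one, because the selection probabilities sum to one. It is therefore uniformly integrable.

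Thus the laws of the accepted vector for $N$ tries and for the ideal scheme are at total variation distance $o_P(1)$. Condition (ii) follows from Step 1.

*Step 4: too few tries.* For any weight function, the probability of selecting and accepting a given candidate is at most $1\wedge w^2\le w$. This is the domination used by Pozza and Zanella (2024). Consequently,
$$\text{the acceptance probability at }y\text{ is at most }NZ(y).\tag{C.9}$$
On $\{y\in\mathcal A_K,\ \Theta\ge\varepsilon\}$ we have $\sigma^2d\gtrsim\log N\to\infty$. By (B.4) and (C.7), $NZ=o_P(1)$ there. Condition (ii) then holds with $a=0$, by (B.8).

Letting $\varepsilon\to0$ and using the hypothesis on $\Theta$ completes the proof. ∎

### C.5 Proof of Theorem 4.2

Part (a) follows from (B.4), (C.7) and (C.9).

For part (b), suppose first that $\sigma\to0$ and $\sigma^3\sqrt d\to\infty$. By Proposition 2.2, $J_S(X)$ stays away from zero. Lemma C.5 gives $s_*\to\infty$ and
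$$W=\mathbb E_tW-s_*(\zeta+o_P(1)).$$
Given $y$, the variable $\zeta$ is asymptotically normal. By Lemma C.1, the true log-ratio $W_0=\log\{Z(y)/Z(\hat y)\}$ therefore satisfies $\mathbb P(|W_0|\le M)\to0$ for every $M$.

In stationarity $\mathbb Ee^{W_0}=1$, so $\mathbb P(W_0>M)\le e^{-M}$. Hence $\limsup\mathbb E[1\wedge e^{W_0}]\le2e^{-M}$ for every $M$, as required.

Finally, suppose that $\sigma\to\infty$. Consider the set
$$\mathcal T=\{y\in\mathcal A_K:\ |DV|^2\ge4\varepsilon d,\ |\mathcal L_S\tilde V|\le\varepsilon d\}.$$
By (B.4) and (B.6), $\limsup\pi(\mathcal T^c)$ is arbitrarily small for large $K$ and small $\varepsilon$. In stationarity, an accepted move lands in $\mathcal T^c$ with probability at most $\pi(\mathcal T^c)$. It therefore suffices to show that the ideal proposal from $y\in\mathcal A_K$ hits $\mathcal T$ with vanishing probability.

Let $\theta$ be the angle between $y$ and $\hat y$, so that $\tan\theta=\sigma|\xi|/\sqrt d$. Under $\gamma$, the last coordinate of $\hat y/\sqrt d$ tends to zero, so $\gamma(\hat y\in\mathcal A_K)\ge1/2$. Since $V$ oscillates by $O(d)$ on $\mathcal A_K$, we get $Z(y)\ge e^{-Cd}$. For fixed $\eta>0$, the ideal probability of $\{\hat y\in\mathcal A_K,\ \cot\theta\ge\eta\}$ is thus at most
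$$e^{Cd}\,\gamma\big(|\xi|\le\sqrt d/(\sigma\eta)\big)\le\{C'/(\sigma\eta)\}^d\to0.$$

Now condition on $\theta$, with $\cot\theta<\eta<1$. The proposal has density proportional to $e^{-V/2}$ on a $(d-1)$-sphere $M$ of radius $\sqrt d\sin\theta$. On $M\cap\mathcal A_K$ we have $|\Delta_MV-\Delta_SV|\lesssim1+\eta d$. Hence, on $\mathcal T$ and for small $\eta$,
$$\Delta_MV-\tfrac12|\nabla_MV|^2\ge\tfrac12|DV|^2-\varepsilon d-C(1+\eta d)\ge\varepsilon d/2.$$
Apply Lemma A.1 on $M$ with $\Psi=V/2$ and $g=\tilde V$. The square of the left side has integral $O(d)$ over $M\cap\mathcal A_K$. The conditional probability of $\mathcal T$ is therefore $O(1/d)$. ∎

### C.6 Proof of Theorem 4.3

For Euclidean MTM, read Appendices B and C.1–C.4 with
$$\mathbb S=\mathbb R^d,\qquad V=U,\qquad\rho=1,\qquad\hat y=y'=y+\sigma\xi.$$
The tangent hyperplane is the whole space. Terms involving $\partial_e$ are absent, and the factor $d/|y'|^2$ is replaced by one. In particular, $H_e=H_1=H$.

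Equation (B.7) becomes $\hat x-x=\sigma\xi$. Translations replace rotations in Lemma C.3, and the flow in Lemma C.4 has no constraint force. On $\mathcal A_K$ we have $H=|\nabla U|^2/4-\Delta U/2$, so (B.4) and (C.5) hold with $\kappa=0$.

The only estimate that needs a different justification is the tail bound in Lemma C.1. Let $q$ be the Gaussian proposal density. By Cauchy–Schwarz,
$$\int_{|y'-y|\ge r_0\sqrt d}\sqrt\pi\,q\le\Big(\sup_{|y'-y|\ge r_0\sqrt d}q\Big)^{1/2}\le e^{-cd/\sigma^2}.$$
Also, $\pi(y)\ge e^{-Cd}$ on $\mathcal A_{2K}$, because this annulus has volume at most $e^{Cd}$. This proves the first assertion.

Parts (a)–(c) follow by substitution in Theorems 3.1 and 4.1. Rescaling $l$ gives the suprema
$$\frac{c_N}{I-\kappa},\qquad\frac8{I-\kappa},\qquad\frac{c_\infty}{(J-\kappa I^2)^{1/3}},$$
where $c_N=\sup_ss^2a_N(s)$ and $c_\infty=\sup_s2s^2\Phi(-s^3/8)$. The constant $c_N$ is finite because $a_N\le Na_1$. The optimization defining $c_\infty$ is that of Roberts and Rosenthal (1998), whose maximizer has acceptance rate $0.574$.

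The Euclidean suprema are the same expressions with $\kappa=0$. Finally, (3) follows from $J\ge I^3$ in Proposition 2.2. ∎
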